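\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}

\begin{document}
\title{Record Based Proof of Bias Monotonicity for Action Candidate Driven Clipped Double Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clipped Double Q-learning guards against overestimation at the price of a negative bias. Jiang, Xie and Yang reduce this bias by restricting the greedy choice to $K$ action candidates. Their main theorem says that the mean of the resulting estimator is nonincreasing in $K$, determines when it drops strictly, and bounds it below by the mean of the clipped double estimator. In this paper, we read all three statements off one deterministic identity. Specifically, we sort the actions by one set of estimates and mark the records of the other. The estimator is then the minimum of the clipping level and the values of the marked candidates, and this is a minimum over a set that grows with $K$. The proof takes a few lines and assumes only integrability. In addition, we clarify how ties must be read in the strictness criterion, and we use the identity to prove tabular convergence with a single contraction.
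\end{abstract}

\section{Introduction}
Value based reinforcement learning must repeatedly estimate the largest of several unknown means. Q-learning \cite{watkins} takes the largest of the current estimates, which is too high on average.

Several methods counter this bias. Double Q-learning \cite{hasselt} lets one Q-function choose an action and another evaluate it. Clipped Double Q-learning \cite{fujimoto} also caps the evaluation, which pushes the estimate further down. Weighted Double Q-learning \cite{zhang} and Maxmin Q-learning \cite{lan} tune the bias through a weight and an ensemble size, respectively.

The action candidate based clipped double estimator of Jiang, Xie and Yang \cite{aaai,source} tunes it through a number $K$. One array of estimates nominates its best $K$ actions, a second array picks a winner among them, and the winner's value in the first array is reported after clipping. Their main result \cite[Theorem 1]{source} is that the mean of this estimator is monotone in $K$. Recently, Li et al.\ \cite{li} studied a related estimator that reports the winner's value in the second array. That estimator is, by definition, a maximum over a growing set. The action candidate estimator does not appear to have such a form, because it maximizes one array and reports another.

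In this paper, we show that it is nevertheless a \emph{minimum} over a growing set. List the actions in decreasing order of the first array, and call an action a record if it beats all earlier ones in the second array. The winner among the first $K$ actions is their last record, so it has the smallest first value among their records. Clipping adds one more number to this minimum. The theorem follows at once.

The closest earlier work is the original proof in \cite{aaai,source}, and we know of no other. It has two stages: monotonicity is established without clipping (Property 1 there) and then carried over to the clipped estimator. We did not have its appendix at hand. As we recall it, the first stage distinguishes whether a new candidate beats, ties or loses to the current winner, and the second splits the expected difference into conditional expectations. The underlying idea, that a new candidate can only lower the reported value, belongs to those authors. Our argument replaces both stages by a closed formula, so it needs no tracking of the winner from $K$ to $K+1$ and no conditioning. The device of sorting by one coordinate and taking records of the other is the classical way to find the Pareto maxima of a planar set \cite{klp}.

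Section~\ref{sec:bg} fixes the learning model. Section~\ref{sec:est} states the formula and the main theorem, and Section~\ref{sec:rl} applies the formula to convergence. The proofs are in Appendices I and II. The main theorem can be checked from Sections~\ref{sec:rev} and~\ref{sec:rec} and the first two proofs of Appendix I alone.

The contributions are the following.
\begin{itemize}
\item We write the estimator as a running minimum and deduce the whole of \cite[Theorem 1]{source}, with no independence assumption.
\item We show that its strictness criterion needs ties to be resolved consistently across $K$, and we give a simple condition under which the criterion is met.
\item We treat the convergence of random and simultaneous updating in one argument.
\end{itemize}

\section{Background}
\label{sec:bg}
Consider a Markov decision process (MDP) with finitely many states and actions and discount factor $\gamma\in[0,1)$. Taking action $a_t$ in state $s_t$ produces a reward $r_t$ and a state $s_{t+1}$, whose joint law given the past depends only on $(s_t,a_t)$. The optimal action values satisfy
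\begin{equation}\label{bellman}
Q^*(s,a)=\E\left[r_t+\gamma V^*(s_{t+1})\mid s_t=s,\ a_t=a\right],
\end{equation}
where $V^*(s)=\max_aQ^*(s,a)$.

Clipped Double Q-learning keeps two tables $Q^\rA$ and $Q^\rB$. An update of table $J\in\{\rA,\rB\}$ at $x=(s_t,a_t)$ has the form
\begin{equation}\label{update}
Q^J_{t+1}(x)=Q^J_t(x)+\alpha_t(x)\left(r_t+\gamma v^J_t-Q^J_t(x)\right).
\end{equation}
Here $v^\rA_t=\min\{Q^\rA_t(s_{t+1},a^*),Q^\rB_t(s_{t+1},a^*)\}$ for a maximizer $a^*$ of $Q^\rA_t(s_{t+1},\cdot)$. The action candidate method changes the choice of $v^J_t$.

\section{Estimating the Maximum Expected Value}
\label{sec:est}
\subsection{Revisiting the Action Candidate Estimator}
\label{sec:rev}
Let $X_1,\ldots,X_N$, $N\ge2$, have finite means. The aim is to estimate $\max_i\E[X_i]$ from independent samples. The samples of $X_i$ have average $\hat\mu_i$. They are split, independently of their values, into two nonempty parts with averages $\hat\mu_i^\rA$ and $\hat\mu_i^\rB$. We abbreviate
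\[
A_i=\hat\mu^\rA_i,\qquad B_i=\hat\mu^\rB_i,\qquad C=\hat\mu^*_{\mathrm{SE}}=\max_i\hat\mu_i .
\]
All of these variables are integrable.

\emph{List} the indices in nonincreasing order of $B$. The candidate set $\M_K$ consists of the first $K$ entries of the list. Separately, \emph{rank} the indices by $A$, with larger values ranking higher and ties settled by one independent, uniformly random order. Let $a_K^*$ be the highest ranked member of $\M_K$. Thus $a_K^*$ is a randomly picked maximizer of $A$ on $\M_K$, as prescribed in \cite{source}. The action candidate estimator is
\begin{equation}\label{def}
Z_K=\min\{Y_K,C\},\qquad\text{where } Y_K=B_{a_K^*}.
\end{equation}
Since $\M_N$ contains every index, $Y_N$ is the double estimator and $Z_N$ is the clipped double estimator $\hat\mu^*_{\mathrm{CDE}}$.

\subsection{Record Based Form of the Estimator}
\label{sec:rec}
Call an index a \emph{record} if it outranks every index listed before it. The set $\Rec$ of records contains the first entry of the list and does not depend on $K$.

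\begin{lemma}\label{lem:rec}
For all real arrays $A,B$, every $C$ and every $K$,
\begin{equation}\label{formula}
Z_K=\min\big(\{C\}\cup\{B_i: i\in\Rec\cap\M_K\}\big).
\end{equation}
\end{lemma}

This identity gives the main theorem of \cite{source}.

\begin{theorem}[Jiang, Xie and Yang]\label{thm:main}
For $1\le K<N$,
\[
\E[Z_K]\ge\E[Z_{K+1}],
\]
with strict inequality exactly when at least one of the events
\begin{equation}\label{events}
\{C>Y_K>Y_{K+1}\},\qquad\{Y_K\ge C>Y_{K+1}\}
\end{equation}
has positive probability. Also, $\E[Z_K]\ge\E[\hat\mu^*_{\mathrm{CDE}}]$ for $1\le K\le N$.
\end{theorem}

Both proofs are in Appendix I. They use nothing about the samples except that the $B_i$ and $C$ are integrable. The two arrays may therefore be biased and dependent, as Q-functions are during training. The proofs also apply verbatim with $C=+\infty$, which gives Property 1 of \cite{source} as a special case.

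\subsection{Discussion on Ties and Strictness}
\label{sec:ties}
Ties in $B$ are harmless. They may be listed in any order, and $\M_K$ may be enlarged to hold all indices tied with its last member. The proof only needs nested initial segments of the list, the last of which is the whole list.

For ties in $A$, the rule in \cite{source} specifies the random pick for each $K$ separately. This determines every $\E[Z_K]$, so both inequalities of Theorem~\ref{thm:main} hold however the picks for different $K$ are related. So does the necessity of the criterion: a strict drop in the mean forces $P(Z_K>Z_{K+1})>0$, and identity \eqref{split} in Appendix I is valid for any picks.

Sufficiency depends on the joint law of $a_K^*$ and $a_{K+1}^*$, and it is false if ties are redrawn independently for each $K$. For example, let $X_1,X_2$ be fair Bernoulli variables and $X_3=-1$, with one sample in each part. Index $3$ is listed last and is never picked, so $\E[Z_2]=\E[Z_3]$. However, with probability $\frac1{16}\cdot\frac14$ we have
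\[
A=(1,1,-1),\quad B=(1,0,-1),\quad a_2^*=1,\quad a_3^*=2,
\]
and then $Y_2=C=1>0=Y_3$. Hence the statement itself requires a consistent rule, such as the common ranking used here. When $A$ has no ties, the question does not arise.

The criterion is met whenever the distributions overlap.

\begin{corollary}\label{cor}
In the sampling model of Section~\ref{sec:rev}, suppose that some $\tau$ satisfies $0<P(X_i\le\tau)<1$ for all $i$. Then $\E[Z_1]>\E[Z_2]>\cdots>\E[Z_N]$.
\end{corollary}

The proof is in Appendix I. The corollary covers nondegenerate Gaussian variables, as well as the Bernoulli click model in the experiments of \cite{source}.

\section{Record Formula for Double Q-learning}
\label{sec:rl}
Action candidate based clipped Double Q-learning uses \eqref{update} with $v_t^\rA$ equal to the estimator \eqref{def} computed from
\[
A=Q^\rA_t(s_{t+1},\cdot),\quad B=Q^\rB_t(s_{t+1},\cdot),\quad C=\max_aA_a .
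\]
The number $K$ and the handling of ties may depend on the past and on $s_{t+1}$, which allows the adaptive choice of $K$ in \cite{source}. Let $\F_t$ be the history up to and including the choice of $(s_t,a_t)$ and of the learning rate $\alpha_t$.

\textbf{Random updating.} The value $v_t^\rB$ is defined with the tables exchanged. One table is updated. It is chosen by a fair coin that is independent of $(\F_t,r_t,s_{t+1},v_t^\rA,v_t^\rB)$. This is how we read the random choice in \cite{source}, and we make no claim about other schedules.

\textbf{Simultaneous updating.} Both tables are updated, with $v_t^\rB=v_t^\rA$.

\begin{theorem}[cf.\ Theorems 3 and 4 of \cite{source}]\label{thm:conv}
Assume that:\\
1) the reward has finite variance at every state-action pair;\\
2) $\alpha_t(x)\in[0,1]$, and $\alpha_t(x)=0$ for $x\ne(s_t,a_t)$;\\
3) almost surely, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for every pair $x$.\\
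Then, under either updating scheme, $Q_t^\rA$ and $Q_t^\rB$ converge to $Q^*$ almost surely, and their greedy policies are eventually optimal.
\end{theorem}

The proof is in Appendix II. Following the difference of the two tables is an idea of van Hasselt \cite{hasselt}, also used in \cite{fujimoto,addq}. Those arguments show separately that the difference vanishes and that the error vanishes. We control both at once by the standard device of a weighted maximum norm.

\section{Conclusion}
The action candidate estimator is the minimum of the clipping level and the values of the records among the candidates. Monotonicity of the bias, the strictness criterion and the comparison with the clipped double estimator all follow directly from this formula. Because it holds for arbitrary arrays, it also supplies the bound on the targets that is needed for tabular convergence.

\section*{Appendix I: Proofs for the Estimator}
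\begin{proof}[Proof of Lemma~\ref{lem:rec}]
The index $a_K^*$ outranks every other member of the initial segment $\M_K$, so it is a record and no later member of $\M_K$ is one. As $B$ is nonincreasing along the list, $Y_K=\min\{B_i:i\in\Rec\cap\M_K\}$. Now take the minimum with $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set in \eqref{formula} grows with $K$, so at every outcome
\begin{equation}\label{chain}
Z_1\ge Z_2\ge\cdots\ge Z_N=\hat\mu^*_{\mathrm{CDE}} .
\end{equation}
Taking expectations gives both inequalities. The nonnegative variable $Z_K-Z_{K+1}$ has positive mean exactly when $P(Z_K>Z_{K+1})>0$. Since $Z_K>C$ is impossible,
\begin{equation}\label{split}
\{Z_K>Z_{K+1}\}=\{\min\{Y_K,C\}>Y_{K+1}\},
\end{equation}
and this is the union of the two events in \eqref{events}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Fix $K<N$. By independence, the following event has positive probability. For $i\le K$, all samples in part B exceed $\tau$ and none in part A does. For $i>K$, all samples in part A exceed $\tau$ and none in part B does.

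On this event $\M_K=\{1,\ldots,K\}$, and the next listed index $j$ outranks all of $\M_K$. Hence $Y_K>\tau\ge B_j=Y_{K+1}$. Moreover, $\hat\mu_j$ is an average of $A_j$ and $B_j$ with positive weights, and $A_j>B_j$. Thus $C\ge\hat\mu_j>Y_{K+1}$, and the event \eqref{split} occurs.
\end{proof}

\section*{Appendix II: Proof of Convergence}
Write $\|\cdot\|$ for the maximum norm. We use the following special case of a standard stochastic approximation result. It plays no part in Theorem~\ref{thm:main}.

\begin{lemma}[Lemma 1 of \cite{singh}]\label{lem:sa}
Let $\beta_t,\Delta_t,F_t$ be random real functions on a finite set, with
\[
\Delta_{t+1}=(1-\beta_t)\Delta_t+\beta_tF_t
\]
in each coordinate. Let $\beta_t$, $\Delta_t$ and, for $t\ge1$, $F_{t-1}$ be $\F_t$-measurable, where $(\F_t)$ is a filtration. Suppose that there are constants $\kappa\in[0,1)$ and $L$ such that, almost surely and in each coordinate,
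\begin{gather*}
0\le\beta_t\le1,\qquad \textstyle\sum_t\beta_t=\infty,\qquad\sum_t\beta_t^2<\infty,\\
\left|\E[F_t\mid\F_t]\right|\le\kappa\|\Delta_t\|,\\
\operatorname{Var}[F_t\mid\F_t]\le L(1+\|\Delta_t\|)^2 .
\end{gather*}
Then $\Delta_t\to0$ almost surely.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
On two copies of the set of state-action pairs, define
\[
\Delta_t=(U_t,W_t)=\Big(Q_t^\rA-Q^*,\ \frac{Q_t^\rA-Q_t^\rB}{1-\gamma}\Big).
\]
We drop the index $t$ and write $x=(s_t,a_t)$ and $s'=s_{t+1}$. Put
\[
D=\|Q^\rA-Q^\rB\|\le(1-\gamma)\|\Delta\|,
\]
and let $m^J=\max_aQ^J(s',a)$ and $m=\min\{m^\rA,m^\rB\}$.

\emph{Targets.} By Lemma~\ref{lem:rec}, $v^\rA$ is at least its value for $K=N$. That value is $\min\{Q^\rB(s',a^*),m^\rA\}$ for a maximizer $a^*$ of $Q^\rA(s',\cdot)$, so it is at least $m^\rA-D$. Also $v^\rA\le m$ by definition. Hence
\[
m^\rA-D\le v^\rA\le m .
\]
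By symmetry, or because $v^\rB=v^\rA$, both $v^\rA$ and $v^\rB$ lie in $[m-D,m]$. Together with $|m^\rA-V^*(s')|\le\|U\|$, this gives
\begin{equation}\label{bounds}
|v^\rA-v^\rB|\le D,\qquad |v^\rA-V^*(s')|\le(2-\gamma)\|\Delta\| .
\end{equation}

\emph{Recursion.} Let $I^J$ indicate that table $J$ is updated, and let $p\in\{\frac12,1\}$ be its mean. Set $\beta=p\alpha$ and
\[
g^J=\frac{I^J}{p}\left(r+\gamma v^J-Q^J(x)\right).
\]
By \eqref{update}, $\Delta$ obeys the recursion of Lemma~\ref{lem:sa}, where $F$ vanishes except at the two copies of $x$. There it equals
\[
F^U=U(x)+g^\rA,\qquad F^W=W(x)+\frac{g^\rA-g^\rB}{1-\gamma}.
\]
The conditions on $\beta$ follow from 2) and 3).

\emph{Mean and variance.} Independence of the coin and \eqref{bellman} give
\begin{align*}
\E[F^U\mid\F_t]&=\gamma\,\E[v^\rA-V^*(s')\mid\F_t],\\
\E[F^W\mid\F_t]&=\frac{\gamma}{1-\gamma}\,\E[v^\rA-v^\rB\mid\F_t].
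\end{align*}
By \eqref{bounds}, both are at most $\kappa\|\Delta\|$ in absolute value, where
\[
\kappa=\gamma(2-\gamma)=1-(1-\gamma)^2<1 .
\]
Every table entry, and hence each $v^J$, is at most $\|Q^*\|+2\|\Delta\|$ in absolute value. Therefore $\|F\|\le c(1+|r|+\|\Delta\|)$ for a constant $c$, and the variance condition follows from 1).

Lemma~\ref{lem:sa} gives $\Delta_t\to0$ almost surely, so both tables converge to $Q^*$. As there are finitely many state-action pairs, every greedy action is eventually optimal.
\end{proof}

\begin{thebibliography}{11}
\bibitem{watkins}
C.~J. C.~H. Watkins and P.~Dayan, ``Q-learning,'' \emph{Machine Learning}, vol.~8, pp.~279--292, 1992.

\bibitem{hasselt}
H.~van Hasselt, ``Double Q-learning,'' in \emph{NIPS}, 2010.

\bibitem{fujimoto}
S.~Fujimoto, H.~van Hoof, and D.~Meger, ``Addressing function approximation error in actor-critic methods,'' in \emph{ICML}, 2018.

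\bibitem{zhang}
Z.~Zhang, Z.~Pan, and M.~J. Kochenderfer, ``Weighted double Q-learning,'' in \emph{IJCAI}, 2017.

\bibitem{lan}
Q.~Lan, Y.~Pan, A.~Fyshe, and M.~White, ``Maxmin Q-learning: Controlling the estimation bias of Q-learning,'' in \emph{ICLR}, 2020.

\bibitem{aaai}
H.~Jiang, J.~Xie, and J.~Yang, ``Action candidate based clipped double Q-learning for discrete and continuous action tasks,'' in \emph{AAAI}, 2021, arXiv:2105.00704.

\bibitem{source}
H.~Jiang, J.~Xie, and J.~Yang, ``Action candidate driven clipped double Q-learning for discrete and continuous action tasks,'' arXiv:2203.11526, 2022.

\bibitem{li}
P.~Li, T.~Tan, H.~Xie, X.~Shi, and M.~Shang, ``Revisiting overestimation bias problem of Q-learning: Settling large discrete action space via action intersection,'' arXiv:2608.12912, 2026.

\bibitem{klp}
H.~T. Kung, F.~Luccio, and F.~P. Preparata, ``On finding the maxima of a set of vectors,'' \emph{Journal of the ACM}, vol.~22, no.~4, pp.~469--476, 1975.

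\bibitem{addq}
L.~D\"oring, B.~Wille, M.~Birr, M.~B\^{\i}rsan, and M.~Slowik, ``ADDQ: Adaptive distributional double Q-learning,'' arXiv:2506.19478, 2025.

\bibitem{singh}
S.~Singh, T.~Jaakkola, M.~L. Littman, and C.~Szepesv\'ari, ``Convergence results for single-step on-policy reinforcement-learning algorithms,'' \emph{Machine Learning}, vol.~38, no.~3, pp.~287--308, 2000.
\end{thebibliography}

\end{document}
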